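# A Derivative-Free Fundamental Lemma for Continuous-Time LPV State-Space Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Fundamental Lemma for continuous-time linear parameter-varying (LPV) systems requires Leibniz-affine scheduling dependence and derivatives of the data. We remove both requirements. One noise-free, persistently excited input–output trajectory represents the whole behavior of any span-reachable LPV state-space system of unknown order. The scheduling dependence must be static and lie in a given reproducing kernel Hilbert space, which allows any smooth dependence on a compact convex set. The excitation condition involves only input and scheduling. It is necessary and sufficient for the data to span the embedded behavior of every such system. The Gramian is infinite-dimensional, and we show why. An observable system with polynomial coefficients has a weak kernel representation of finite degree in the scheduling, valid along all observable scheduling signals, exactly when output injection makes it block triangular with constant diagonal blocks. A mass–spring system with scheduled damping already fails this test.

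## I. Introduction

The Fundamental Lemma of Willems et al. [1] lets one measured trajectory stand in for a model. It makes two statements about a controllable linear time-invariant (LTI) system. All trajectories are linear combinations of windows of the data, and a condition on the input guarantees this beforehand. That condition is also necessary if the input is to work for all such systems [2]. Continuous-time versions use derivatives of the data [3], [4] or, more recently, integral operators [5].

LPV systems are a natural next step, since they also serve as surrogates for nonlinear systems. The discrete-time case is treated in [6], [7]. Schmitz and Verhoek [8] gave the first continuous-time result for input–output data. They consider *Leibniz-affine* equations
$$\sum_i \frac{d^i}{dt^i}\big(R_i(p)w\big)=0,\qquad R_i\ \text{affine in } p, \tag{1}$$
which become LTI when $p\otimes w$ is regarded as a free signal. Their Gramian contains derivatives of $w$ and $p$, and its rank is checked after the experiment against the known order. They leave broader system classes and necessary conditions open, and give no input-design condition.

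The obstacle is specific to continuous time. Eliminating a hidden state by differentiation produces derivatives of the scheduling signal, which need not exist. Equation (1) avoids this because all derivatives can be moved onto a test function. It is not evident what can replace it for a general state-space system.

We make three contributions.

1. We characterize the observable systems with polynomial coefficients that have a weak kernel representation of finite degree in $p$ (Theorem 1). Simple systems have none (Corollary 2, Proposition 3).
2. We construct one infinite-dimensional embedding that serves all systems whose static coefficients lie in a given function space. For span-reachable systems, we prove both statements of the Fundamental Lemma for it, together with the converse (Theorem 6).
3. We extend the representation to accessible analytic nonlinear systems that are scheduled by their own output, using irregular inputs and an observability condition (Theorem 7).

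The embedding uses the iterated integrals, or *signatures*, of Chen and Fliess [9], [10], with kernel lifts and weights as in [11], [12]. Signatures are used in [13] for approximate prediction from input–state trajectories with a common initial state. Kernel methods for discrete-time systems appear in [14]–[16]. Differential elimination for bilinear systems is classical [17], as are inputs that distinguish bilinear or analytic systems [18], [19]. Those results give no derivative-free description of the trajectories by data. The condition in Theorem 1 combines finite Volterra series [20] with output injection [21]; the new part is its necessity.

Section II states the problem, and Section III treats representations of finite degree. Section IV introduces the embedding, Section V gives the Fundamental Lemma, and Section VI concludes. The proofs are in the appendix.

*Notation.* A *window* is a compact interval of positive length. Signals are identified with their translates, and $f\wedge g$ is $f$ followed by $g$. Tensor products and direct sums are those of Hilbert spaces. The vectors $e_i$ are the standard basis vectors, and $0\in\mathbb N$. We write $V[c]$ for the polynomials in $c$ with coefficients in a vector space $V$. As in [8], $w'$ is an augmented signal and not a derivative.

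## II. Problem description

Let $\mathbb P\subseteq\mathbb R^{n_p}$ be closed and convex with non-empty interior. A *scheduling signal* is a bounded measurable function from a window to $\mathbb P$. We consider
$$\dot x=A(p)x+B(p)u,\qquad y=C(p)x+D(p)u, \tag{2}$$
with $n$ states, $n_u\ge1$ inputs, $n_y$ outputs and transition matrix $\Phi(t,s)$. The behavior $\mathfrak B$ consists of all pairs $(w,p)$, on all windows, such that $w=\operatorname{col}(u,y)\in L^2$ and (2) holds almost everywhere for some absolutely continuous $x$. We put $\mathfrak B_p=\{w\mid (w,p)\in\mathfrak B\}$.

**Assumption 1.** The entries of $A,B,C,D$ belong to a known Hilbert space $\mathcal H$ of functions on $\mathbb P$. It contains the constants and has a continuous reproducing kernel $\kappa$.

This assumption is in force throughout. With $\pi(c)=\kappa(\cdot,c)$, we have $h(c)=\langle h,\pi(c)\rangle$ for $h\in\mathcal H$. The kernel $1+c^\top\bar c$ gives affine dependence, and its powers give polynomial dependence. For compact $\mathbb P$, a Sobolev space of order greater than $n_p/2$ contains every smooth dependence. The systems covered by the main theorem of [8] have the form (2) with polynomial entries [8, App. C].

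**Definition 1.** The *observability rank* of a scheduling signal $p$ is the dimension of the space of outputs of (2) with $u=0$. We call $p$ *regular* if no scheduling signal, on any window, has larger rank. The system is *observable* if this largest rank is $n$. It is *span-reachable from $x_0$* if the states reachable from $x_0$, using any $u$, $p$ and duration, span $\mathbb R^n$.

The last two notions are standard in LPV realization theory [22]. Since $\Phi$ is invertible, a signal that contains a regular piece is regular.

**Example 2.** Consider a mechanical oscillator with measured position $y$ and scheduled stiffness, inverse mass, or damping:
$$\ddot y+\dot y+py=u, \tag{3a}$$
$$\dot y=pz,\qquad \dot z=u-y, \tag{3b}$$
$$\ddot y+ap\,\dot y+y=u,\qquad a\neq0. \tag{3c}$$
All three have the form (2) with affine dependence. The first is Leibniz-affine. We will see that the second needs a representation of higher degree, and that no finite degree suffices for the third. ◀

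Our aim is to describe $\mathfrak B$ by one trajectory on $[0,T]$, without derivatives and without knowledge of $n$.

## III. Kernel representations of finite degree

In this section $A,B,C,D$ are polynomial, and the window $\mathcal I=[0,\tau]$ is fixed. A *law* assigns to each scheduling signal $p$ a function $\lambda(p)\in L^2$ such that
$$\int_{\mathcal I}\lambda(p)^\top w\,dt=0\qquad\text{for all }w\in\mathfrak B_p .$$
A law is *polynomial* if it is a finite sum of bounded multilinear maps $(L^\infty)^k\to L^2$ evaluated at $(p,\dots,p)$. This permits arbitrary memory, time variation and non-causality. The weak form of (1) consists of the laws $\sum_i(-1)^iR_i(p)^\top\phi^{(i)}$, for test functions $\phi$. These have degree at most one.

**Theorem 1.** *(a) For an observable system (2) with polynomial coefficients, the following are equivalent.*

- *(i) For every regular $p$ on $\mathcal I$, the space $\mathfrak B_p$ consists of the $w$ that are orthogonal to $\lambda(p)$ for all polynomial laws $\lambda$.*
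- *(ii) There is a polynomial matrix $K$ such that, in a fixed basis, $A(c)-K(c)C(c)$ is block triangular with diagonal blocks independent of $c$.*

*(b) Let the coefficients be polynomial, and let $C(c)$ have full row rank for some $c$. If a nonzero polynomial law exists, then*
$$\xi^\top\big(A(c)-\mu I\big)=\eta(c)\,C(c)\qquad\text{for all }c, \tag{4}$$
*for some $\mu\in\mathbb C$, some nonzero $\xi\in\mathbb C^n$ and some complex polynomial row $\eta$.*

The realizations in [8] satisfy (ii) with a single block. System (3b) satisfies (ii) with $K=\operatorname{col}(0,-1)$, but has no nonzero law of degree at most one (Appendix B). The class in Theorem 1 is therefore strictly larger. It is still exceptional.

**Corollary 2.** *Fix a constant $C$ of full row rank, and let $n_p(n-n_y)>n_y$. For almost every affine $A$, and all polynomial $B$ and $D$, the only polynomial law is zero.*

For (3c), it does not help to allow polynomials in $w$, or finitely many non-polynomial features of $p$.

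**Proposition 3.** *Consider (3c) on $\mathcal I$.*

*(a) No nonzero continuous polynomial on $L^2\times L^\infty$ vanishes on its behavior.*

*(b) Let $\lambda^1,\dots,\lambda^N:L^\infty(\mathcal I,\mathbb P)\to L^2$ be continuous, and fix $p$. There are at most $N$ values of $a$ for which a constant linear combination of these maps is a law that is nonzero at $p$.*

Thus an embedding that is linear in $w$, continuous in $p$, and describes (3c) for every $a$ by constant linear equations must be infinite-dimensional.

## IV. A linear embedding of LPV behaviors

For a scheduling signal $p$, put $S_0=1$ and
$$S_k(s,t)=\int_{s<t_1<\dots<t_k<t}\pi(p(t_1))\otimes\dots\otimes\pi(p(t_k))\,dt_1\cdots dt_k .$$
If $\|\pi(p)\|\le b$, then
$$\|S_k(s,t)\|\le b^k(t-s)^k/k!. \tag{5}$$
Hence, for every $\theta>0$, the sequence $S^\theta=(\theta^k\sqrt{k!}\,S_k)_{k\in\mathbb N}$ lies in $\mathcal T=\bigoplus_k\mathcal H^{\otimes k}$.

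Let $\mathcal U=\mathcal H\otimes\mathbb R^{n_u}$ and $\mathcal W=\mathcal U\oplus\mathbb R^{n_y}$, and define the $\mathcal W$-valued signal $w'=(\pi(p)\otimes u,\;y)$. We embed any pair $(w,p)$ on $[s,t]$, whether or not it is a trajectory, as
$$\Lambda_\theta(w,p)=\int_s^t S^\theta(s,r)\otimes w'(r)\otimes S^\theta(r,t)\,dr\;\in\;\mathcal T\otimes\mathcal W\otimes\mathcal T. \tag{6}$$
This map is linear in $w$ and does not depend on the system. The embedding of [8] multiplies $w(r)$ by the current scheduling value. Formula (6) also records the scheduling before and after time $r$.

Let $\mathfrak B'_\theta$ be the closed linear span of $\Lambda_\theta(\mathfrak B)$. Passing to this span creates no false trajectories along regular scheduling signals.

**Proposition 4.** *Let $\theta>0$, let $\bar p$ be regular, and let $\bar w\in L^2$. Then $(\bar w,\bar p)\in\mathfrak B$ if and only if $\Lambda_\theta(\bar w,\bar p)\in\mathfrak B'_\theta$.*

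Any test given by continuous equations needs some such restriction. For $\dot x=u$, $y=px$, the constant signal $(u,y,p)=(0,1,\varepsilon)$ is a trajectory for $\varepsilon\ne0$, but not for $\varepsilon=0$. Theorem 6 recovers the remaining trajectories by adding an initial segment.

## V. A Fundamental Lemma

### A. Persistency of excitation

Given data $(w,p)$ on $[0,T]$, let $\Lambda_{s,t}$ be the embedding (6) of their restriction to $[s,t]$. The Gramian is the operator
$$\Gamma_\theta\, g=\iint_{0\le s<t\le T}\langle\Lambda_{s,t},g\rangle\,\Lambda_{s,t}\,ds\,dt .$$
Since $\Lambda_{s,t}$ is continuous in $(s,t)$, the closed image $\overline{\operatorname{im}}\,\Gamma_\theta$ is the closed span of the $\Lambda_{s,t}$. The diagonal block of $\Gamma_\theta$ on $\mathcal T\otimes\mathcal U\otimes\mathcal T$ depends only on $(u,p)$. We denote it by $\Gamma^{\rm in}_\theta$.

**Definition 3.** The pair $(u,p)$ is *persistently exciting* if $\Gamma_\theta^{\rm in}$ is injective for every $\theta>0$.

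**Lemma 5.** *Let $T>0$.*

*(a) Let $\mathbb P_0\subseteq\mathbb P$ be a compact set on which no nonzero $h\in\mathcal H$ vanishes identically. Draw levels independently from a distribution with support $\{0,e_1,\dots,e_{n_u}\}\times\mathbb P_0$. Hold the $i$th level for time $T/(i(i+1))$, $i\ge1$. The resulting $(u,p)$ is almost surely persistently exciting.*

*(b) Let $\mathcal H$ consist of polynomials of bounded degree, and let $c_0$ be interior to $\mathbb P$. For each $k$, there are persistently exciting $C^\infty$ signals on $[0,T]$ arbitrarily close to $(0,c_0)$ in the $C^k$ norm.*

In (a), one can take $\mathbb P_0=\mathbb P$ whenever $\mathbb P$ is compact. For affine dependence, the vertices of a full-dimensional simplex suffice.

### B. An LPV Fundamental Lemma

**Theorem 6.** *For an input $u\in L^2$ and a scheduling signal $p$ on $[0,T]$, the following are equivalent.*

- *(i) The pair $(u,p)$ is persistently exciting.*
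- *(ii) For every system (2) satisfying Assumption 1, every $x(0)$ from which it is span-reachable, and every $\theta>0$, the resulting data satisfy $\overline{\operatorname{im}}\,\Gamma_\theta=\mathfrak B'_\theta$.*

*Suppose these statements hold, and fix such a system, such an $x(0)$ and any $\theta>0$. Then $p$ is regular. For every regular $\bar p$, on any window, and every $\bar w\in L^2$,*
$$(\bar w,\bar p)\in\mathfrak B\iff\Lambda_\theta(\bar w,\bar p)\in\overline{\operatorname{im}}\,\Gamma_\theta. \tag{7}$$
*For an arbitrary scheduling signal $\bar p$,*
$$(\bar w,\bar p)\in\mathfrak B\iff\Lambda_\theta(w_0\wedge\bar w,\;p\wedge\bar p)\in\overline{\operatorname{im}}\,\Gamma_\theta\ \text{ for some }w_0\in L^2(0,T). \tag{8}$$

The theorem needs no stability assumption and no bound on $n$. For fixed $\bar p$, condition (7) is linear in $\bar w$. It thus describes the space $\mathfrak B_{\bar p}$ without a differential-algebraic constraint, a problem raised in [8, Sec. V-B].

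**Remark 4.** The test can be approximated with finitely many inexact windows. Let $\tilde\Gamma\succeq0$ satisfy $\|\tilde\Gamma-\Gamma_\theta\|\le\alpha^2$. A fine Riemann sum has this property, also under sufficiently small $L^1$ errors in $w$ and $p$, provided $p$ stays in a fixed compact subset of $\mathbb P$. By the resolvent identity, $\alpha(\tilde\Gamma+\alpha I)^{-1}$ is within $\alpha$ of $\alpha(\Gamma_\theta+\alpha I)^{-1}$. The latter converges strongly to the projector onto $\ker\Gamma_\theta$. Hence, for every vector $\Lambda$,
$$\alpha\big\langle\Lambda,(\tilde\Gamma+\alpha I)^{-1}\Lambda\big\rangle\to\operatorname{dist}\big(\Lambda,\overline{\operatorname{im}}\,\Gamma_\theta\big)^2\qquad(\alpha\downarrow0).$$
For a Riemann sum, the left side requires only a finite matrix of inner products. We claim no rate of convergence.

### C. Nonlinear systems scheduled by their output

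Consider
$$\dot x=A(y)x+B(y)\operatorname{col}(1,u),\qquad y=Cx, \tag{9}$$
and write its right-hand side as $f_0(x)+\sum_i u_if_i(x)$. This is system (2) with $\mathbb P=\mathbb R^{n_y}$, $p=y$ and $w=\operatorname{col}(1,u,y)$. The scheduling can no longer be chosen freely, so we impose a condition on $u$ alone.

Call a bounded input $u$ *irregular* if, on every subinterval, an almost-everywhere identity $c_0+\sum_ic_iu_i=0$ with Lipschitz functions $c_i$ forces all $c_i$ to vanish. This is an elementary analogue of true roughness [23]. A continuous, nowhere differentiable scalar input is irregular. So is an input in which each channel has a dense set of jumps at which the other channels are continuous.

**Theorem 7.** *Let $\pi:\mathbb R^{n_y}\to\mathcal H$ be real analytic, and let $\theta>0$. Build $\Gamma_\theta$ from a solution of (9) on $[0,T]$ with irregular input. Assume that the Lie algebra generated by $f_0,f_1,\dots$ has rank $n$ at $x(0)$. Let $(\bar u,\bar y)$ be bounded and measurable on some window, with $\bar y$ regular as a scheduling signal. Then $(\bar u,\bar y)$ is an input–output trajectory of (9) if and only if*
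$$\Lambda_\theta\big(\operatorname{col}(1,\bar u,\bar y),\bar y\big)\in\overline{\operatorname{im}}\,\Gamma_\theta .$$

An example is $\ddot y+d(y)\dot y+k(y)=g(y)u$ with unknown $d,k,g\in\mathcal H$ and $g(y(0))\neq0$. Here every $\bar y$ is regular.

## VI. Conclusion and future works

One persistently excited trajectory represents any span-reachable LPV system with static coefficients in $\mathcal H$, without derivatives and without knowledge of the order. Among observable systems with polynomial coefficients, finite degree suffices exactly for those that output injection makes block triangular with constant diagonal blocks.

The excitation condition has infinite order. When a system is known to be Leibniz-affine and derivatives are available, the finite test of [8] remains simpler. Open problems include error rates under noise, dynamic scheduling dependence, and nonlinear systems scheduled by unmeasured states.

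## Appendix

### A. Proof of Theorem 1

*Step 1: The adjoint state.* For $\lambda=(\lambda_u,\lambda_y)\in L^2$, let $\psi$ solve
$$-\dot\psi=A(p)^\top\psi+C(p)^\top\lambda_y,\qquad\psi(\tau)=0. \tag{10}$$
Integrating $\frac{d}{dt}(\psi^\top x)$ along (2) gives
$$\langle\lambda,w\rangle=\psi(0)^\top x(0)+\langle\lambda_u+B(p)^\top\psi+D(p)^\top\lambda_y,\;u\rangle .$$
Thus $\lambda\perp\mathfrak B_p$ if and only if
$$\psi(0)=0,\qquad\lambda_u=-B(p)^\top\psi-D(p)^\top\lambda_y. \tag{11}$$
In that case,
$$\psi(t)=\int_t^\tau\Phi(r,t)^\top C(p(r))^\top\lambda_y(r)\,dr=-\int_0^t\Phi(r,t)^\top C(p(r))^\top\lambda_y(r)\,dr. \tag{12}$$

Now let $\lambda$ be a polynomial law of degree at most $d$, with adjoint state $\psi(t;p)$. Both extend to all complex-valued $p\in L^\infty$ and are entire on finite-dimensional subspaces. On bounded sets of $p$, the function $\psi$ is uniformly bounded and $\dot\psi$ is bounded in $L^2$. Hence $\psi$ is equicontinuous in $t$ on such sets. The identities (11) hold for real $p$ near an interior constant of $\mathbb P$, and so for all $p$ by analyticity.

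*Step 2: The adjoint state is polynomial.* Fix $t$ and split $p=p_-+p_+$, with supports in $[0,t]$ and $[t,\tau]$. Consider $\psi(t;z_-p_-+z_+p_+)$. In the first integral of (12), only $\lambda_y$ depends on $z_-$. In the second, only $\lambda_y$ depends on $z_+$. This entire function therefore has degree at most $d$ in each variable.

It follows that $\psi(t;\cdot)$ is a polynomial of degree at most $2d$. Let $\psi_{[k]}(t;\cdot)$ be its homogeneous part of degree $k$.

We also need the following fact. If $(q_i)$ is a bounded sequence in $L^\infty$ with disjoint supports, then
$$\psi(t;p+q_i)\to\psi(t;p). \tag{13}$$
We use the averaging argument of [24]. Let $Q$ be the homogeneous part of degree $m\ge1$ of one component of $\psi(t;p+\cdot)$. Choose $\zeta_i$ with $|\zeta_i|=1$ and $\zeta_i^mQ(q_i)=|Q(q_i)|$. Let $\omega_i$ be independent, uniformly distributed $m$th roots of unity. Mixed terms average to zero, so
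$$\sum_{i\le N}|Q(q_i)|=\mathbb E\,Q\Big(\sum_{i\le N}\omega_i\zeta_iq_i\Big).$$
The right side is bounded independently of $N$. Hence $Q(q_i)\to0$, which proves (13).

*Step 3: A flag of subspaces.* Take finitely many polynomial laws, of degree at most $d$. Let $V_k\subseteq\mathbb R^n$ be the span of their vectors $\psi_{[j]}(t;p)$ over all $j\ge k$, all $t$ and all real $p$. Then $V_0\supseteq V_1\supseteq\dots\supseteq V_{2d+1}=0$. We claim that, as polynomials in $c$,
$$A(c)^\top V_k\subseteq\mathcal M_k:=V_k+V_{k+1}[c]+C(c)^\top\mathbb R^{n_y}[c]. \tag{14}$$

Fix one of the laws, a signal $p$ and a time $t\in(0,\tau)$. Choose disjoint windows $J_i=[\alpha_i,\beta_i]$ that converge to $t$. Let $p_i(z,c)$ equal $c$ on $J_i$ and $zp$ elsewhere; it is linear in $(z,c)$. Averaging (10) for this signal over $J_i$ gives
$$A(c)^\top\xi_i=-\frac{\psi(\beta_i;p_i)-\psi(\alpha_i;p_i)}{\beta_i-\alpha_i}-C(c)^\top\eta_i ,$$
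where $\xi_i$ and $\eta_i$ are the means of $\psi$ and $\lambda_y$. All terms are polynomials in $(z,c)$ of degree bounded independently of $i$.

In $\psi(r;p_i(z,c))$, the coefficient of a monomial of total degree $j$ lies in $V_j$. The coefficient of $z^k$ on the right side therefore lies in $\mathcal M_k$.

By (13) and equicontinuity, $\xi_i(z,c)\to\psi(t;zp)$ pointwise, and hence coefficientwise. The elements of $\mathcal M_k$ up to a given degree form a finite-dimensional space, which is closed. Thus $A(c)^\top\psi_{[k]}(t;p)\in\mathcal M_k$. Since $\mathcal M_j\subseteq\mathcal M_k$ for $j\ge k$, and $\psi$ vanishes at $0$ and $\tau$, this proves (14).

*Step 4: (i) implies (ii).* Regular signals exist on every window. Indeed, when a regular signal is rescaled in time, the determinant of its observability Gramian is a nonzero entire function of the scale. It is therefore nonzero at all sufficiently small positive scales, and the short signal can be extended arbitrarily.

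Choose $p$ regular on both halves of $\mathcal I$. For $t=\tau/2$, each of the two integrals in (12) can take any value in $\mathbb R^n$, by choice of $\lambda_y$ on that half. Defining $\lambda_u$ by (11), we see that the continuous linear map $\lambda\mapsto\psi(\tau/2)$ sends $\mathfrak B_p^\perp$ onto $\mathbb R^n$.

By (i), the values at $p$ of the polynomial laws form a dense subspace of $\mathfrak B_p^\perp$. So there are $n$ laws for which $V_0=\mathbb R^n$. Choose a basis adapted to their flag. For each basis vector $\xi\in V_k\setminus V_{k+1}$, use (14) to choose a polynomial $K(c)^\top\xi$ with
$$\big(A(c)-K(c)C(c)\big)^\top\xi\in V_k+V_{k+1}[c].$$
Then $(A-KC)^\top$ preserves the flag and induces a constant map on each $V_k/V_{k+1}$. This is (ii).

*Step 5: (ii) implies (i).* With $\tilde A=A-KC$, system (2) is equivalent to
$$\dot x=\tilde A(p)x+(B-KD)(p)u+K(p)y,\qquad y=C(p)x+D(p)u .$$
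Expand the transition matrix $\tilde\Phi$ of $\tilde A(p)$ around its constant block diagonal part. The expansion terminates, because the remainder is strictly block triangular.

Variation of constants now shows that $w\in\mathfrak B_p$ if and only if $R(p)w\in\operatorname{im}O(p)$. Here $O(p)x_0=C(p)\tilde\Phi(\cdot,0)x_0$, and both $O(p)$ and $R(p)$ are bounded operators into $L^2$ that depend polynomially on $p$.

If $O(p)x_0=0$, then $\tilde\Phi(\cdot,0)x_0$ solves (2) with $w=0$. So $O(p)$ is injective for regular $p$. For $\phi_0,\dots,\phi_n\in L^2$, the functional
$$w\mapsto\det\big[\langle\phi_i,O(p)e_1\rangle,\dots,\langle\phi_i,O(p)e_n\rangle,\langle\phi_i,R(p)w\rangle\big]_{i=0}^n$$
defines a polynomial law. For regular $p$, all these functionals vanish exactly when $R(p)w\in\operatorname{im}O(p)$.

*Step 6: Part (b).* Apply Step 3 to one nonzero polynomial law. Suppose $V_0=0$. Then (10) gives $C(p)^\top\lambda_y=0$. By (11), $\lambda$ vanishes near any constant at which $C$ has full row rank, and hence everywhere. This is a contradiction.

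Let $V_k$ be the last nonzero space of the flag. By (14), there is a linear map $E:V_k\to V_k$ with $A(c)^\top\xi-E\xi\in C(c)^\top\mathbb R^{n_y}[c]$ for $\xi\in V_k$. A complex eigenvector of $E$ gives (4). ∎

### B. Proofs of Corollary 2 and Proposition 3

*Corollary 2.* Choose coordinates with $C=[I\ \ 0]$, and write $A(c)=A_0+\sum_jc_jA_j$. Condition (4) says that $\xi^\top$ annihilates the last $n-n_y$ columns of $A_0-\mu I,A_1,\dots,A_{n_p}$. For fixed $([\xi],\mu)\in\mathbb{CP}^{n-1}\times\mathbb C$, these are $(n_p+1)(n-n_y)$ independent affine conditions on the matrices.

The complex tuples that admit (4) therefore lie in an algebraic set of codimension at least $(n_p+1)(n-n_y)-n>0$. Its real points have measure zero. Now apply Theorem 1(b). ∎

*The claim about (3b).* Equations (10) and (11) read
$$\dot\psi_1=\psi_2-\lambda_y,\qquad\dot\psi_2=-p\psi_1,\qquad\lambda_u=-\psi_2 .$$
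If $\lambda$ is affine in $p$, so are $\psi_2$, $\psi_1$ and $p\psi_1$. Then $\psi_1$ is independent of $p$. Since $\int p\psi_1\,dt=0$ for all $p$, we obtain $\psi_1=0$. Hence $\psi_2=0$ and $\lambda=0$. ∎

*Proposition 3(a).* With $x=(y,\dot y)$, the second column of (4) reads $\xi_1-(ac+\mu)\xi_2=0$ for all $c$. This forces $\xi=0$, so all polynomial laws are zero.

Suppose a nonzero continuous polynomial $F(w,p)$ vanishes on the behavior, and choose one of least degree in $w$. This degree is positive, since $\mathbb P$ has interior points. The space $\mathfrak B_p$ consists of the signals
$$w_\phi(p)=\operatorname{col}(\ddot\phi+ap\dot\phi+\phi,\;\phi),\qquad\phi\in W^{2,2}(\mathcal I),$$
which are affine in $p$. Since $F(\cdot,p)$ vanishes on the linear space $\mathfrak B_p$, the map $p\mapsto\nabla_wF(w_\phi(p),p)$ is a polynomial law. It is therefore zero.

Every directional derivative of $F$ in $w$ thus vanishes on the behavior, and is zero by minimality. So $F$ does not depend on $w$, a contradiction. ∎

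*Proposition 3(b).* Suppose that $N+1$ distinct values $a$ have such laws $\lambda_a$.

We first perturb $p$. Let $q$ take two values in $\mathbb P$, each on a set of positive measure in every subinterval. On a given interval with rational endpoints, $(1-\varepsilon)p+\varepsilon q$ agrees almost everywhere with a continuous function for at most one $\varepsilon\in(0,1)$. By continuity of the laws, we may therefore assume that $p$ agrees with a continuous function on no subinterval, while still $\lambda_a(p)\ne0$ for all $a$.

The $N+1$ vectors $\lambda_a(p)$ satisfy a nontrivial relation $\sum_a\beta_a\lambda_a(p)=0$. For each $a$, equations (10) and (11) read
$$\dot\psi_1=\psi_2-\lambda_y,\qquad\dot\psi_2=ap\psi_2-\psi_1,\qquad\lambda_u=-\psi_2 .$$
Let $\chi_a$ be $\beta_a$ times the corresponding $\psi_2$. Then $\sum_a\chi_a=0$.

If $\sum_aa^k\chi_a=0$, differentiation shows that $p\sum_aa^{k+1}\chi_a$ agrees with a continuous function. By the choice of $p$, this forces $\sum_aa^{k+1}\chi_a=0$. Induction and the Vandermonde determinant give $\chi_a=0$ for all $a$. But $\psi_2=0$ implies $\lambda=0$, so every $\beta_a$ is zero. This is a contradiction. ∎

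### C. Eliminating the state without derivatives

Fix $\gamma\in\{0,\frac12\}$. A *series* in the time points $t_0\le\dots\le t_m$, with values in a Hilbert space $\mathcal V$, is an expression
$$f=\sum_{k\in\mathbb N^m}\big\langle\ell_k,\;S_{k_1}(t_0,t_1)\otimes\dots\otimes S_{k_m}(t_{m-1},t_m)\big\rangle .$$
The constant coefficients $\ell_k\in\mathcal H^{\otimes|k|}\otimes\mathcal V$ are contracted over their first $|k|$ factors. For some $M$, they must satisfy
$$\|\ell_k\|\le M^{|k|+1}(|k|!)^\gamma. \tag{15}$$
The sum converges by (5) and the inequality $|k|!\le m^{|k|}\prod_ik_i!$.

The function $t_1-t_0=\langle1,S_1\rangle$ is a series with $\gamma=0$. So is each entry of $\Phi(t_1,t_0)$, because its $k$th Peano–Baker coefficient has norm at most $(n\max_{i,j}\|A_{ij}\|)^k$.

Series are closed under sums and under the following operations, with the same $\gamma$.

- *Adding a time point.* This follows from Chen's identity $S_k(s,t)=\sum_{i+j=k}S_i(s,r)\otimes S_j(r,t)$.
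- *Multiplying by a scalar series.* By the shuffle identity, $S_j(s,t)\otimes S_k(s,t)$ is a sum of $\binom{j+k}{j}\le2^{j+k}$ copies of $S_{j+k}(s,t)$ with permuted tensor factors. These permutations are isometries.
- *Integrating out an interior point $r$ against $h(p(r))$, with $h\in\mathcal H$.* This follows from
$$\int_s^tS_j(s,r)\otimes\pi(p(r))\otimes S_k(r,t)\,dr=S_{j+k+1}(s,t).$$

In each case a new coefficient is a sum of at most exponentially many terms in its level. Since $j!\,k!\le(j+k)!$, the bound (15) persists with a larger $M$.

A *form* is a functional
$$F(s,t)=\int_s^t\langle f(s,r,t),w'(r)\rangle\,dr,$$
where $f$ is a $\mathcal W$-valued series. It is an *input form* if $f$ is $\mathcal U$-valued. To evaluate a form or a two-point series on a signal, we take $s,t$ to be the endpoints of its window.

Comparing coefficients with (6), and using $j!\,k!\le(j+k)!\le2^{j+k}j!\,k!$, gives two facts.

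- The forms with $\gamma=\frac12$ are exactly the functionals $\langle g,\Lambda_\theta\rangle$ for some $g$ and *some* $\theta$.
- A form with $\gamma=0$ can be written as $\langle g,\Lambda_\theta\rangle$ for *every* $\theta$.

The same holds for input forms. Persistency of excitation therefore means that an input form vanishing on all data windows has zero coefficients.

**Lemma 8.** *Let $F$ be a form. The following hold with the same $\gamma$.*

*(a) The product of $F$ with a scalar series in $(s,t)$ is a form. It is an input form if $F$ is.*

*(b) The moments $\iint_{\alpha\le s\le t\le\beta}(s-\alpha)^i(t-\alpha)^jF(s,t)\,ds\,dt$ are forms in $(\alpha,\beta)$.*

*(c) There are a row $X$ of $n$ scalar series and an input form $G$ such that $F(s,t)=X(s,t)x(s)+G(s,t)$ along every solution of (2).*

*Proof.* For (a), add the point $r$ and multiply. For (b), work with the points $\alpha\le s\le r\le t\le\beta$ and integrate out $s$ and $t$. For (c), substitute
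$$y(r)=C(p(r))\Big[\Phi(r,s)x(s)+\int_s^r\Phi(r,\sigma)B(p(\sigma))u(\sigma)\,d\sigma\Big]+D(p(r))u(r).$$
Each entry of $B(p)u$ and $D(p)u$ is a fixed continuous linear functional of $\pi(p)\otimes u$. In the two terms containing $C$, integrate out $r$, using Fubini's theorem for the double integral. ∎

**Lemma 9.** *Let $(X_\nu)$ be a family of rows of $n$ scalar series in $(s,t)$, and let $(G_\nu)$ be forms. Let $\rho$ be the largest rank of the matrix with rows $X_\nu$, over all scheduling signals on all windows. There is a set $\mathcal D$ of forms, with the same $\gamma$, with the following properties.*

- *If the equations $X_\nu x_0+G_\nu=0$ have a common solution $x_0$ on a signal, then all forms in $\mathcal D$ vanish on that signal.*
- *The converse holds on signals where the rank equals $\rho$.*
- *If all $G_\nu$ are input forms, so are all elements of $\mathcal D$.*

*Proof.* Let $\mathcal D$ consist of the minors of size $\rho+1$ of the matrix with rows $[X_\nu\ \ G_\nu]$ that use its last column. Expansion along that column and Lemma 8(a) show that they are forms of the stated type. All other minors of this size vanish by the definition of $\rho$. So $\mathcal D$ vanishes exactly when the augmented matrix has rank at most $\rho$. The equations are solvable exactly when the last column does not raise the rank. ∎

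### D. Proof of Proposition 4

The "only if" part holds by definition. For the converse, consider the forms
$$Y_\nu=\int_s^t(r-s)^iy_j(r)\,dr,\qquad\nu=(i,j),$$
which have $\gamma=0$. By Lemma 8(c), $Y_\nu=X_\nu x(s)+G_\nu$ along solutions.

An $L^2$ function on a window is determined by its moments. An arbitrary signal therefore belongs to $\mathfrak B$ if and only if the equations $X_\nu x_0+(G_\nu-Y_\nu)=0$ are solvable. For the same reason, the rank of $(X_\nu)$ is the observability rank.

Apply Lemma 9 to these equations. Each form in $\mathcal D$ has $\gamma=0$, so it equals $\langle g,\Lambda_\theta\rangle$ for the given $\theta$. It vanishes on $\mathfrak B$, so $g\perp\mathfrak B'_\theta$. Hence $\mathcal D$ vanishes on $(\bar w,\bar p)$ whenever $\Lambda_\theta(\bar w,\bar p)\in\mathfrak B'_\theta$. Since $\bar p$ is regular, the equations are then solvable. ∎

### E. Proof of Lemma 5

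Let $G$ be an input form with coefficients $\ell_{jk}$, not all zero. Let $G^{[m]}$ collect its terms with $j+k+1=m$. This part is homogeneous of degree $m$ under rescaling of time. On a window of length $\varepsilon$, (5) and (15) give
$$|G^{[m]}|\le m\,\|u\|_\infty(Mb\varepsilon)^m/\sqrt{m!}. \tag{16}$$

Choose $\ell_{jk}\neq0$ with $m=j+k+1$ minimal. The span of $\pi(\mathbb P_0)$ is dense in $\mathcal H$. So there are $c_1,\dots,c_m\in\mathbb P_0$ and a basis vector $e$ such that $\ell_{jk}$ has nonzero pairing with
$$\pi(c_1)\otimes\dots\otimes\big(\pi(c_{j+1})\otimes e\big)\otimes\dots\otimes\pi(c_m).$$
Take the step signal with scheduling levels $c_i$, dwell times $h_i$, and input equal to $e$ on step $j+1$ and zero elsewhere. On it, $G^{[m]}$ is a polynomial in the $h_i$, and the coefficient of $h_1\cdots h_m$ is that pairing. Hence $G^{[m]}\ne0$ on some step signal $\sigma$ with positive integer dwell times.

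The argument also applies with $\mathbb P$ in place of $\mathbb P_0$. Compressing $\sigma$ and using (16), we obtain:

(∗) *An input form that vanishes on all signals has zero coefficients.*

*(a)* Apply the second Borel–Cantelli lemma to disjoint blocks of levels and a countable base of open sets. Almost surely, every finite sequence of admissible levels is a limit of blocks of drawn levels whose starting indices $i$ tend to infinity. This event does not depend on $G$.

Regard $\sigma$ as a sequence of unit steps, and take such blocks for it. Put $\varepsilon_i=T/(i(i+1))$. Since $\varepsilon_{i+1}/\varepsilon_i\to1$, continuity of $\pi$ and (16) give
$$G=\varepsilon_i^m\big(G^{[m]}(\sigma)+o(1)\big)$$
on the corresponding data windows. This is eventually nonzero.

*(b)* All formulas extend polynomially to values outside $\mathbb P$. Fix a countable family of smooth pairs $(v,q)$ with compact support in $(0,1)$, such that every step signal on $[0,1]$ is a bounded almost-everywhere limit of pairs $(v,c_0+q)$. For one of them, $G^{[m]}(v,c_0+q)\ne0$.

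Let $g(\delta,\varepsilon)$ be the value of $G$ on $(\delta v,c_0+\delta q)$, rescaled to length $\varepsilon$. By (16), $g$ is a nonzero entire function. Write $g=\delta^l\tilde g$ with $\tilde g(0,\cdot)\not\equiv0$. Since $\tilde g(0,\cdot)$ vanishes to at most finite order at $0$, we have $g(e^{-1/\varepsilon},\varepsilon)\ne0$ for all small $\varepsilon>0$.

Now concatenate such blocks with lengths $\varepsilon_i$ and amplitudes $e^{-1/\varepsilon_i}$, using each pair $(v,q)$ infinitely often. Given a small $\eta>0$, choose the $\varepsilon_i$ so that $\sum_i\varepsilon_i\le T$ and block $i$ is within $2^{-i}\eta$ of $(0,c_0)$ in $C^{k+i}$. Extend the signal by that constant. It is smooth, its scheduling stays in $\mathbb P$, and no nonzero input form vanishes on all its windows. ∎

### F. Proof of Theorem 6

*(ii) implies (i).* Apply (ii) to one span-reachable system, such as an integrator. An input form that vanishes on the data windows then vanishes on $\mathfrak B$. Since $u$ and $p$ are free, it vanishes on all signals. By (∗), its coefficients are zero.

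*(i) implies (ii).* Clearly $\overline{\operatorname{im}}\,\Gamma_\theta\subseteq\mathfrak B'_\theta$. For the reverse inclusion, let $F$ be a form that vanishes on all data windows. We must show that $F$ vanishes on $\mathfrak B$.

Call a solution of (2) *silent* if $F$ vanishes on each of its subwindows. Restrictions of silent solutions are silent. For fixed scheduling, the silent solutions form a linear space.

Since $F(s,t)$ is continuous, a solution is silent exactly when all moments in Lemma 8(b) vanish. By Lemma 8(c), there are therefore rows $X_\nu$ and input forms $G_\nu$ such that the solution starting at $x_0$ is silent if and only if
$$X_\nu x_0+G_\nu=0\qquad\text{for all }\nu. \tag{17}$$
Let $\rho$ and $\mathcal D$ be given by Lemma 9.

*Step 1: The rank $\rho$ is attained on a data window.* This is trivial if $\rho=0$. Otherwise, let $f$ be a minor of $(X_\nu)$ of size $\rho$ that is nonzero for some scheduling signal $q$. The input form $f(s,t)\int_s^tu_1\,dr$ is nonzero on $(e_1,q)$. By (i), it is nonzero on some data window. Hence so is $f$.

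*Step 2: Free responses.* Let $N(q)$ be the space of initial states whose response with $u=0$ under $q$ is silent. By (17), it is the common kernel of the $X_\nu$ evaluated on $q$. If $\Phi_q$ is the transition matrix across the window of $q$, then
$$N(q\wedge\bar q)\subseteq N(q)\cap\Phi_q^{-1}N(\bar q). \tag{18}$$
By Step 1 and (18), $N(p)$ has the smallest possible dimension, $n-\rho$. So for every $q$,
$$N(p\wedge q)=N(p)\qquad\text{and}\qquad\Phi_pN(p)\subseteq N(q).$$
Taking $q=p$ gives $\Phi_pN(p)=N(p)$. Consequently,
$$N(p)\subseteq N(q)\qquad\text{for every }q. \tag{19}$$

*Step 3: Forced responses.* The data are silent, so (17) is solvable on every data window. The input forms in $\mathcal D$ thus vanish on all data windows. By (i), they vanish on all signals.

Take any $(\bar u,\bar p)$, and apply the input $0\wedge\bar u$ with scheduling $p\wedge\bar p$. The rank equals $\rho$ on this signal. By Lemma 9, some initial state $x_0$ makes the response silent. Restriction to the first segment gives $x_0\in N(p)=N(p\wedge\bar p)$.

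Subtract the free response from $x_0$ and restrict to the second segment. This shows that the response to $(\bar u,\bar p)$ from the zero state is silent.

*Step 4: All responses.* Subtracting from the data their zero-state response gives $x(0)\in N(p)$. By (19) and Step 3, every solution starting at $x(0)$ is silent. Each state reachable from $x(0)$ therefore lies in every $N(q)$.

Span-reachability gives $N(q)=\mathbb R^n$ for all $q$. Together with Step 3, this shows that all solutions are silent. Thus $F$ vanishes on $\mathfrak B$, which proves (ii).

*The remaining statements.* Step 1, applied to the rows $X_\nu$ of Appendix D, shows that $p$ contains a regular piece. So $p$ is regular. Statement (7) follows from (ii) and Proposition 4.

For (8), note that $p\wedge\bar p$ is regular. By (7), the right side of (8) says that $(\bar w,\bar p)$ is the final segment of a trajectory with this scheduling. Such a segment belongs to $\mathfrak B$. Conversely, every element of $\mathfrak B_{\bar p}$ arises this way, by solving (2) backwards along $p$ with $u=0$. ∎

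### G. Proof of Theorem 7

The data form a trajectory of the LPV system associated with (9), so $\overline{\operatorname{im}}\,\Gamma_\theta\subseteq\mathfrak B'_\theta$. The "if" part follows from Proposition 4 with $\bar p=\bar y$. For the converse, let $F$ be a form that vanishes on all data windows. We show that it vanishes on every solution of (9) with bounded input.

*Step 1: Differentiating a form.* Along (9), the signal $z=(\pi(y),w')$ equals $z_0(x)+\sum_iu_iz_i(x)$ with analytic maps $z_i$. Let $Z_k(s,t)$ be its $k$-fold iterated integrals. Let $E_M$ be the Banach space of coefficient sequences with $\sup_k\|\ell_k\|/(M^k\sqrt{k!})<\infty$.

For an analytic map $\ell:\mathbb R^n\to E_M$, put
$$F_\ell(s,t)=\sum_k\big\langle\ell_k(x(t)),Z_k(s,t)\big\rangle .$$
The form $F$ equals $F_\ell$ for a constant $\ell$ and some $M$. For bounded inputs, each $F_\ell$ is Lipschitz in $t$, and
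$$\partial_tF_\ell=F_{L_0\ell}+\sum_iu_iF_{L_i\ell}. \tag{20}$$
Here $(L_i\ell)_k$ is the Lie derivative of $\ell_k$ along $f_i$, plus the contraction of the last factor of $\ell_{k+1}$ with $z_i$. The map $L_i\ell$ is analytic into $E_{2M}$, so (20) can be iterated.

*Step 2: Using irregularity.* Fix $s<T$. On the data, $F_\ell(s,\cdot)=0$. By (20), irregularity and induction, $F_{L_\alpha\ell}(s,\cdot)=0$ for every finite product $L_\alpha$ of the $L_i$. Letting $t\downarrow s$ shows that the scalar analytic functions $\varphi_\alpha=(L_\alpha\ell)_0$ vanish along the state trajectory of the experiment.

Apply the same argument to $\varphi_\alpha(x(t))=0$. All iterated Lie derivatives of $\varphi_\alpha$ along the $f_i$ vanish at $x(0)$. The same then holds along their brackets, which contain a local frame by the rank condition. All partial derivatives of $\varphi_\alpha$ therefore vanish at $x(0)$, and so $\varphi_\alpha\equiv0$ on $\mathbb R^n$.

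*Step 3: All solutions.* Fix any initial state $x_0$ and the levels of a step input. Regard the value of $F$ as a function of the dwell times $h=(h_1,\dots,h_N)$.

This function is analytic near each $h\ge0$ for which the solution exists. To see this, rescale each step to unit length, so that $h$ becomes a parameter of an analytic differential equation. The solution and $z$ extend holomorphically to nearby complex $h$, and the series converges uniformly there.

By (20), the Taylor coefficients at $h=0$ are linear combinations of the numbers $\varphi_\alpha(x_0)=0$. Every admissible $h$ can be joined to $0$ through admissible values, by shrinking the steps from the last to the first. By analytic continuation, $F$ vanishes for all step inputs.

Finally, approximate a bounded input almost everywhere by uniformly bounded step inputs. The corresponding solutions eventually exist on the whole window and converge uniformly. The values of $F$ converge too, so $F$ vanishes on the limit solution. ∎
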